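# OPTIMAL ACCURACY CERTIFICATES FOR TANGENT SPACE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error bounds for tangent space estimators rest on smoothness and design conditions that a user cannot check. We determine how much accuracy the sample itself can certify. A certificate is an estimated tangent at a sampled anchor, together with a radius that covers the error whenever the manifold is $C^s$. We ask how small this radius can be when the manifold is in fact $C^k$.

For $n$ noiseless points in intrinsic dimension $d$, the optimal radius has order $n^{-\min\{k-1,\,2(s-1)\}/d}$ if coverage must hold for every sampling law. It is $n^{-\min\{k-1,\,(k+1)(s-1)/s\}/d+o(1)}$ if the density is known to be bounded. In both cases, the minimax estimation rate can be certified exactly when $k\le 2s-1$. Given only a reach bound, quadratic regression is therefore the highest order of fitting whose accuracy can be certified.

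For $k\ge2s$, we also determine the optimal radius under centered normal noise of unknown law, at every level up to a fixed fraction of the reach. Coverage holds whichever algorithm produced the fit, and the constants do not depend on the ambient dimension.

## 1 INTRODUCTION

Local polynomials estimate the tangent spaces of a $d$-dimensional $C^k$ manifold at the rate $n^{-(k-1)/d}$, up to logarithms, and this rate is optimal (Aamari & Levrard, 2019). Using that bound as an error bar requires the user to vouch for $k$ derivatives and for the sampling density. A user who knows only the reach and density bounds must report the rate $n^{-1/d}$, however good the fit looks.

Anonymous (2026) meets this difficulty in a study of tangent-aligned quadratic regression. That paper bounds the tangent error in terms of the observed fitting residual. The bound also assumes third-order regularity, a well-conditioned latent design, and localization near the true frame. Its authors stress that their observable diagnostics establish none of these premises, and they leave a fully observable certificate open. This suggests the question studied here: *how accurately can a point cloud certify its own tangent spaces?*

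The answer is governed by pairs of observations. A typical point has its nearest neighbor at distance $n^{-1/d}$, but a few pairs lie at distance $n^{-2/d}$. There are too few of these pairs to build an estimator. They occur at random locations, however, so they can audit an estimator built from other data. Pair counts also test whether the sample spreads in all $d$ directions, which replaces the design assumption.

There are three contributions.

1. **Certificates without design assumptions.** We attach a radius to an arbitrary piecewise polynomial fit. For $s=2$, its finite-sample coverage needs only the dimension, a reach bound, and a bound on the centered normal noise.
2. **The range of certifiable accuracy.** We find the optimal radius with and without a density bound. Both radii equal the estimation rate up to $k=2s-1$. Beyond that point, one stops improving and the other improves more slowly than the estimation rate.
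3. **The cost of noise.** For $k\ge2s$, we prove matching bounds across three noise regimes.

## 2 Problem Setup and Notations

Fix integers $1\le d<D$, real numbers $2\le s\le k$, and a level $0<\alpha\le1/10$. Let $M\subset\mathbb R^D$ be a compact $d$-dimensional $C^2$ manifold without boundary. Lengths are scaled so that its reach is at least one (Federer, 1959). Write $\Pi_y$ for the projector onto $T_yM$ and $\pi_M$ for the nearest-point map.

Near $y$, the manifold is a graph $y+t+G_y(t)$ over the tangent ball $|t|\le1/8$. Let $\mathcal M^s$ contain the manifolds for which every $G_y$ has Hölder $C^s$ norm at most $L$. For integer $s$ we use the $C^{s-1,1}$ norm. Membership in $\mathcal M^2$ follows from the reach bound once $L$ is large.

We observe $X_0,\dots,X_n$, independent copies of

$$X=Y+Z,\qquad Y\in M,\quad Z\in N_YM,\quad \mathbb E[Z\mid Y]=0,\quad |Z|\le\sigma<1. \tag{1}$$

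The noise law is unknown and may depend on $Y$. The target is $\Pi^*=\Pi_{Y_0}$. Matrix norms are operator norms, and the Frobenius error differs by a factor of at most $\sqrt{2d}$. We use three nested classes.

- $\mathcal H$ contains all models (1) with $M\in\mathcal M^s$. The law of $Y$ is arbitrary.
- $\mathcal H_F\subset\mathcal H$ adds the density bound $\mathbb P(Y\in B(x,r))\le Fr^d$ for all $x,r$.
- $\mathcal G\subset\mathcal H_F$ adds $M\in\mathcal M^k$ and $\operatorname{vol}(M)\le V$.

For $s=2$, the class $\mathcal H$ is the observation model of Anonymous (2026, Section 2), with none of the further premises of its theorems.

We take $L,V,F$ large in terms of $d,k$, so that the classes contain the examples of Appendix A.6. Constants may depend on $d,s,k,L,V,F,\alpha$. They do not depend on $n$, $\sigma$, or $D$.

A *certificate* is a measurable pair $(\widehat\Pi,\widehat\rho)$ computed from the observations. It is *honest* on a class $\mathcal P$ if

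$$\inf_{\mathcal P}\mathbb P\big(\|\widehat\Pi-\Pi^*\|\le\widehat\rho\big)\ge1-\alpha .$$

The optimal certified radius is

$$r_n(\mathcal P)=\inf\Big\{\rho:\ \text{some certificate honest on }\mathcal P\text{ has }\inf_{\mathcal G}\mathbb P(\widehat\rho\le\rho)\ge1-\alpha\Big\}.$$

## 3 Certificates for tangent estimation

### 3.1 The optimal radius

Define the noise scale

$$\lambda_n(\sigma)=\begin{cases}\sigma^{1/s},&\sigma\le n^{-2s/d},\\ (\sigma^2/n)^{2/(d+4s)},&n^{-2s/d}\le\sigma\le n^{-2/(d+4s-4)},\\ \sigma,&\sigma\ge n^{-2/(d+4s-4)}.\end{cases}$$

**Theorem 3.1 (Optimal certified radius).** *There is $\sigma_0>0$ such that the following holds for $\sigma\le\sigma_0$ and all large $n$. If $\sigma\le n^{-2s/d}$ or $k\ge2s$, then*

$$r_n(\mathcal H)\asymp n^{-(k-1)/d}+n^{-2(s-1)/d}+\lambda_n(\sigma)^{s-1}, \tag{2}$$

$$r_n(\mathcal H_F)\asymp n^{-(k-1)/d}+n^{-(k+1)(s-1)/(sd)-o(1)}+\lambda_n(\sigma)^{s-1}. \tag{3}$$

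*The $o(1)$ is needed only in the lower bound. Both lower bounds hold for all $k\ge s$ and $\sigma\le\sigma_0$.*

**When accuracy can be certified.** Let $\sigma=0$. In both formulas, the estimation rate dominates exactly when $k\le2s-1$. At $k=2s-1$, the certified radius is the square of the rate $n^{-(s-1)/d}$ that the assumed smoothness guarantees in advance. For $s=2$, the threshold is $k=3$ in every dimension (Table 1).

Table 1: Noiseless rates when the only regularity assumed for coverage is a reach bound.

| True smoothness | Estimation | Certified, bounded density | Certified, any law |
|---|---|---|---|
| $k=2$ | $n^{-1/d}$ | $n^{-1/d}$ | $n^{-1/d}$ |
| $k=3$ | $n^{-2/d}$ | $n^{-2/d}$ | $n^{-2/d}$ |
| $k>3$ | $n^{-(k-1)/d}$ | $n^{-(k+1)/(2d)+o(1)}$ | $n^{-2/d}$ |

**When noise matters.** For $s=2$ and $k\ge4$, formula (2) becomes

$$r_n(\mathcal H)\asymp n^{-2/d}+(\sigma^2/n)^{2/(d+8)}+\sigma .$$

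### 3.2 Fitted patches and three pair statistics

An *$(A,\ell)$-atlas* consists of at most $A\ell^{-d}$ disjoint Borel cells $Q\subset B(o_Q,\ell)$, with no point lying in more than $A$ of the balls $B(o_Q,12\ell)$. Each cell carries a rank-$d$ projector $\Pi_Q$ and a patch

$$\{o_Q+u+g_Q(u):u\in\operatorname{im}\Pi_Q\}.$$

Here $g_Q$ is a polynomial of degree less than $k$ with values in $\ker\Pi_Q$. It satisfies $g_Q(0)=0$, $\|Dg_Q(0)\|\le1/2$, and $\|D^jg_Q(0)\|\le A$ for all $j$. All these conditions are observable.

Let $\pi_Q$ be the nearest-point map onto the patch, and let $\widehat\Pi_Q(x)$ be the tangent projector of the patch at $\pi_Qx$. Put

$$u_Q(x)=\Pi_Q(\pi_Qx-o_Q),\qquad R_Q(x)=x-\pi_Qx .$$

For $0<\eta\le d^{-1/2}$ and $j\in\mathbb Z^d$ with $|j|\le3/\eta$, define tent functions in orthonormal coordinates by

$$\omega_{Q,j}(x)=\mathbf 1_{B(o_Q,10\ell)}(x)\prod_{a=1}^d\Big(1-\Big|\frac{u_Q(x)_a}{\eta\ell}-j_a\Big|\Big)_+ .$$

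The tents of $Q$ sum to one on $Q$ and to at most one elsewhere. They vanish when $|u_Q|>4\ell$. Set

$$\beta_0=3\sigma+\ell^s,\qquad \beta=\beta_0/\eta^2,\qquad \phi_{Q,j}=\omega_{Q,j}\,[R_Q]_\beta,$$

where $[\cdot]_\beta$ is projection onto the ball of radius $\beta$. Collect these functions into vectors $\omega$ and $\phi$. From $X_1,\dots,X_n$, compute

$$\widehat\epsilon=\max_Q\max_{X_i,X_{i'}\in Q}|R_Q(X_i)-R_Q(X_{i'})|,$$

$$\widehat\kappa=\frac{\sum_{i\ne i'}\langle\omega(X_i),\omega(X_{i'})\rangle}{n(n-1)},\qquad \widehat S=\frac{\sum_{i\ne i'}\langle\phi(X_i),\phi(X_{i'})\rangle}{n(n-1)}.$$

An empty maximum is zero. The first statistic measures how much the residual varies within a cell. The second detects concentration of the sampling law. The third measures the part of the residual that survives local averaging.

### 3.3 From pair statistics to coverage

Fix $\kappa_0\ge1$, and say that the *design test passes* if $\widehat\kappa\le\kappa_0(\eta\ell)^d$. Write

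$$\theta(\epsilon,r)=\frac{\epsilon+\sigma+r^s}{\eta r}.$$

If $X_0\in Q$, return $\widehat\Pi=\widehat\Pi_Q(X_0)$ with one of the following radii.

1. $\widehat\rho_1=\inf_{0<r\le\ell}\theta(\widehat\epsilon,r)$.
2. $\widehat\rho_2=\theta(\widehat\epsilon,\ell)$, provided the design test passes.
3. $\widehat\rho_3=4\ell^{s-1}/\eta$, provided the design test passes, $\widehat S\le(\eta\ell)^d\ell^{2s}$, and $|R_Q(X_0)|\le\beta_0$.

If a proviso fails or $X_0$ lies in no cell, return any rank-$d$ projector with the trivial radius one.

**Theorem 3.2 (Coverage for an arbitrary fit).** *For every $A,\kappa_0$, there are $\eta,K>0$ with the following property. Fix any $(A,\ell)$-atlas with $Kn^{-2/d}\le\ell\le1/K$. Then $\widehat\rho_1$ is honest on $\mathcal H_F$, and $\widehat\rho_2$ is honest on $\mathcal H$. If also*

$$\ell\ge K\max\{\sigma,(\sigma^2/n)^{2/(d+4s)}\},$$

*then $\widehat\rho_3$ is honest on $\mathcal H$.*

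The patches may come from any procedure run on independent data, including a nonconvex solver that has not converged. The next result supplies patches for which the radii are optimal. Put $M_Q=M\cap B(o_Q,11\ell)$ and

$$e_Q=\sup_{y\in M_Q}\big\{|R_Q(y)|+h\|\widehat\Pi_Q(y)-\Pi_y\|\big\}.$$

**Proposition 3.3 (Pilot atlas).** *There is a constant $A$ with the following property. Suppose that*

$$nh^d\ge A,\quad h\le1/A,\quad \sigma\le h^2,\quad \sigma^2\le nh^{d+2k},\quad A(h^k+\sigma)\le\ell\le h/A .$$

*From $\lceil k\rceil$ independent samples of size $n$, one can compute an $(A,\ell)$-atlas such that, under every model in $\mathcal G$:*

*(a) a fresh observation lies in a cell with probability at least $1-\alpha/10$;*

*(b) $\mathbb E\sum_Qe_Q^2\le Ah^{2k}\ell^{-d}$;*

*(c) $|y-y'|\le2|u_Q(y)-u_Q(y')|$ for all $Q$ and all $y,y'\in M_Q$.*

For $k=3$, the pilot is local PCA followed by one quadratic regression. Since coverage holds for any pilot, finitely many values of $k$ can be tried together by splitting $\alpha$ and reporting the certificate with the smallest radius.

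## 4 Limits of certification

Three mechanisms give the lower bounds in Theorem 3.1.

**Atoms that are never seen twice.** Call $M$ *interior* if $\Phi(M)\in\mathcal M^s$ for every smooth map $\Phi$ sufficiently $C^s$-close to the identity. For $s=2$, every manifold of reach greater than one is interior (Federer, 1959, Theorem 4.19). The following bound holds at each such model separately, however smooth it is.

**Proposition 4.1.** *Fix a noiseless model $P\in\mathcal H_F$ whose manifold is interior. There is $c_P>0$ such that every certificate honest on $\mathcal H$ satisfies $P(\widehat\rho\le c_Pn^{-2(s-1)/d})<1-\alpha$.*

**Ripples that refitting absorbs.** A density bound excludes atoms. Nevertheless, the sampled values of a ripple of height just below $n^{-(k+1)/d}$ can be absorbed by refitting the coefficients of a $C^k$ graph. A rough design density conceals the refitting. The slope of the ripple then cannot be certified.

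**Proposition 4.2.** *For all large $n$,*

$$r_n(\mathcal H_F)\ge cn^{-(k-1)/d}\qquad\text{and}\qquad r_n(\mathcal H_F)\ge n^{-(k+1)(s-1)/(sd)-o(1)}.$$

**Noise that recenters.** Observations on two parallel sheets can be centered about a flat manifold or about a corrugated one.

**Proposition 4.3.** *For $\sigma\le\sigma_0$, we have $r_n(\mathcal H_F)\ge c\lambda_n(\sigma)^{s-1}$.*

## 5 Related Work

**Tangent estimation.** Cazals & Pouget (2005), Aamari & Levrard (2019), and Aizenbud & Sober (2025) prove error bounds under assumed regularity. Our pilot combines their local polynomials with the last paper's idea of reducing bias by iterating the fit. Anonymous (2026) is the closest attempt at an observable tangent bound.

Fefferman et al. (2016) test whether data lie near a manifold. Choi (2026) validates the mass near a fitted manifold on held-out data, and Fasy et al. (2014) give confidence sets for persistence diagrams. We know of no earlier result on the optimal size of adaptive confidence sets for tangent spaces.

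**Honest inference.** Adaptation fails for confidence intervals at a fixed point (Low, 1997). It is possible over a limited range for $L^2$ balls and for coverage at most points (Robins & van der Vaart, 2006; Cai et al., 2014). The radius $\widehat\rho_3$ follows the split-sample risk estimation of Robins and van der Vaart.

Barber (2020) and Lee & Barber (2021) show that distribution-free intervals for a noisy regression function cannot shrink once the effective support size exceeds $n^2$. Proposition 4.1 uses their resampling argument. In our setting, the reach turns that obstruction into a length scale $n^{-2/d}$, and the design test makes this scale attainable for derivatives. Collision statistics and random-sign mixtures are standard in distribution testing (Goldreich & Ron, 2000; Paninski, 2008).

**Close pairs and rough designs.** Aronow & Lopatto (2026) and Dobriban et al. (2026) estimate a regression variance from close-pair differences corrected by a coarser polynomial fit. The gain from $k$ to $k+1$ in $\widehat\epsilon$ is the same mechanism.

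The proof of Proposition 4.2 follows the lower-bound strategy of Aronow and Lopatto, which uses cardinal polynomials, separable representations, signed corrections absorbed into a design prior, and Poisson reweighting. Their responses take three values, so matching finitely many moments suffices. Our observations are exact, and we match their full conditional law.

**Principal curves.** The last construction in Proposition 4.3 is a two-sheet version of the oscillating principal curves of Duchamp & Stuetzle (1996).

## 6 Discussion and limitations

Estimation and certification agree up to smoothness $2s-1$ and separate beyond it. Under a reach bound alone, fits of degree above two can be more accurate than quadratic fits, but no procedure can certify their full accuracy.

Theorem 3.1 leaves one regime open. When $k<2s$ and $\sigma>n^{-2s/d}$, we prove the lower bounds but no matching upper bounds. This regime includes $s=2$, $k=3$ with appreciable noise. The factor $n^{-o(1)}$ in (3) is also undetermined.

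Coverage averages over the sampled anchor. At a prescribed point, the radius cannot improve on $n^{-(s-1)/d}$, because a tilt of that size fits in a ball of radius $cn^{-1/d}$ that the sample is likely to miss.

The dimension and the class constants, including the reach and noise bounds, are supplied. Our constants are conservative, and we report no experiments.

**Future work.** Natural next steps are the remaining noise regime and certificates for curvature, where triples of points should take the place of pairs.

## A THEORETICAL ANALYSIS AND PROOFS

### A.1 Organization and assumptions

We first show that points with a large tangent error and a nearly constant residual lie in thin sets. Coverage follows by bounding the mass of those sets. We then construct the pilot, deduce the upper bounds, and prove the lower bounds.

Put $\gamma=\alpha/10$. Parameters are chosen in the order $A,\kappa_0,\eta,K$, with $\eta$ small and $K$ large. In Sections A.2, A.3, and A.5, constants $C,c$ may depend on $A$. They do not depend on $\kappa_0,\eta,K$ unless we say so. For $x\in Q$ within distance $\sigma$ of $M$, write

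$$\operatorname{err}(x)=\|\widehat\Pi_Q(x)-\Pi_{\pi_Mx}\|.$$

We use standard consequences of the reach bound (Federer, 1959; Aamari & Levrard, 2019). The graph of $G_y$ contains $M\cap B(y,1/8)$. For $y,y'\in M$ and $r\le1/8$,

$$|(I-\Pi_y)(y'-y)|\le\tfrac12|y'-y|^2,\qquad \operatorname{vol}(M\cap B(y,r))\asymp r^d.$$

We also use the Remez inequality of Brudnyi & Ganzburg (1973). For a nonzero real polynomial $q$ of degree less than $m$ and a ball $\mathsf B\subset\mathbb R^d$,

$$\big|\{t\in\mathsf B:|q(t)|\le\zeta\sup\nolimits_{\mathsf B}|q|\}\big|\le C_{d,m}\,\zeta^{1/m}|\mathsf B|. \tag{4}$$

### A.2 Tangent errors and thin sets

**Lemma A.1 (Foot points).** *On a ball about $o_Q$ whose radius depends only on $A,d,k$, the map $\pi=\pi_Q$ is smooth, with derivatives of each fixed order bounded by a constant. On that ball, dropping the subscript $Q$:*

*(i) $\pi$ is 2-Lipschitz, $R$ is 3-Lipschitz, and*

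$$|\pi x-\pi x'|\le\sqrt2\,|u(x)-u(x')|,\qquad \|D\pi(x)-\widehat\Pi(x)\|\le C|R(x)|,$$

$$\|\widehat\Pi(x)-\widehat\Pi(x')\|\le C|\pi x-\pi x'|.$$

*(ii) For every rank-$d$ projector $\Pi$, we have $\|\widehat\Pi(x)-\Pi\|\le\|DR(x)\Pi\|$.*

*(iii) If also $\Pi z=0$, then $|\pi(y+z)-\pi y|\le2\|\widehat\Pi(y)-\Pi\|\,|z|$.*

*Proof.* For $x$ near $o_Q$, any nearest point has a small coordinate $u$. There $\|Dg_Q\|\le1$, and the squared distance is uniformly strictly convex in $u$. The implicit function theorem gives the derivative bounds. Since $D\pi=\widehat\Pi$ on the patch, (i) follows after shrinking the ball.

The range of $D\pi$ is tangent to the patch, so $(I-\widehat\Pi)DR=I-\widehat\Pi$. Projectors of equal rank satisfy $\|\widehat\Pi-\Pi\|=\|(I-\widehat\Pi)\Pi\|$, which gives (ii).

For (iii), the point $y+(I-\widehat\Pi(y))z$ has the same foot as $y$. Its distance from $y+z$ is $|(\widehat\Pi(y)-\Pi)z|$. □

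**Lemma A.2 (Polynomial sublevel sets).** *Let $p:\mathbb R^d\to\mathbb R^D$ be a polynomial of degree less than $s$, with $\Theta=\sup_{|t|\le r}\|Dp(t)\|>0$. If $\eta\le\min(\zeta,1)$, then $\{|t|\le r:|p(t)|\le\zeta\Theta r\}$ is covered by at most $C\zeta^{1/s}\eta^{-d}$ balls of radius $\eta r$.*

*Proof.* Choose a unit vector $v$ for which $q=\langle v,p\rangle$ has $\sup_{|t|\le r}|\nabla q|=\Theta$. By equivalence of norms on polynomials, $\sup|q|\ge c\Theta r$ and $|\nabla q|\le C\Theta$ on the doubled ball. The $\eta r$-neighborhood of the set therefore lies in $\{|q|\le C\zeta\Theta r\}$. By (4), it has volume at most $C\zeta^{1/s}r^d$. A maximal $\eta r$-separated subset gives the cover. □

**Lemma A.3 (Nearly constant residuals).** *Let $a\in\mathbb R^D$, $\epsilon\ge0$, and $0<r\le\ell\le1/K$. The set*

$$E=\{x\in Q:\operatorname{dist}(x,M)\le\sigma,\ |R_Q(x)-a|\le\epsilon,\ \operatorname{err}(x)>\theta(\epsilon,r)\}$$

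*is covered by at most $C\eta^{1/s}(\ell/(\eta r))^d$ sets of diameter $C\eta r$. If $E$ is nonempty, then $\epsilon+\sigma\le\eta r$.*

*Proof.* The last assertion holds because $\operatorname{err}\le1$.

Split $\{|u|\le2\ell\}$ into $C(\ell/r)^d$ pieces of diameter at most $r$. Fix $x\in E$ over one piece, and let $x'\in E$ lie over the same piece. Then $|x-x'|\le\sqrt2r+2\epsilon\le4r$. Their feet on $M$ therefore satisfy $y'=y+t+G_y(t)$ with $|t|\le6r$.

The map $H(t)=R_Q(x+t+G_y(t))-a$ has bounded $C^s$ norm. By Lemma A.1, $\|DH(0)\|>\theta$, and $|H(t)|\le\epsilon+6\sigma$ at the coordinate of $x'$. Its Taylor polynomial $p$ of degree less than $s$ thus satisfies

$$|p(t)|\le C(\epsilon+\sigma+r^s)=C\eta\theta r$$

at that coordinate. Apply Lemma A.2 with $\zeta=C\eta$. Each resulting ball of coordinates corresponds to a set of points $x'$ of diameter at most $C\eta r$. □

Put $\kappa=|\mathbb E\omega(X)|^2$ and $S=|\mathbb E\phi(X)|^2$.

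**Lemma A.4 (Mass of thin sets).** *Suppose $\kappa\le2\kappa_0(\eta\ell)^d$. If each set $E_Q\subset Q$ is covered by at most $\zeta\eta^{-d}$ sets of diameter $C\eta\ell$, then $\mathbb P(X\in\bigcup_QE_Q)\le C\sqrt{\kappa_0\zeta}$.*

*Proof.* Each $E_Q$ meets at most $C\zeta\eta^{-d}$ tents of $Q$, and their sum dominates $\mathbf 1_{E_Q}$. There are at most $C\zeta(\eta\ell)^{-d}$ such tents in total. By Cauchy–Schwarz, their expectations sum to at most $(C\zeta(\eta\ell)^{-d}\kappa)^{1/2}$. □

The centering of the noise enters coverage through the next lemma. Define

$$p_{Q,j}=\mathbb P\big(\omega_{Q,j}(X)+\omega_{Q,j}(Y)>0\big).$$

Bounded overlap gives $\sum_{Q,j}p_{Q,j}\le C$.

**Lemma A.5 (Averaging normal noise).** *Suppose $6\sigma\le\beta\le\ell$ and $\sigma\le\eta\ell$. Suppose also that $|R_Q(y)|\le\beta/2$ and $\|\widehat\Pi_Q(y)-\Pi_y\|\le\vartheta$ on $M_Q$. Then*

$$\big|\mathbb E\phi_{Q,j}(X)-\mathbb E[\omega_{Q,j}(X)R_Q(Y)]\big|\le C\vartheta\sigma\,p_{Q,j}.$$

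*Proof.* Drop the subscripts. If $\omega(X)>0$, then $Y\in M_Q$ and $|R(X)|\le\beta$, so clipping is inactive. Moreover $|X-o|\le4\sqrt2\,\ell+\beta$, so the event $\mathcal E=\{|Y-o|\le8\ell\}$ occurs.

On $\mathcal E$, the ball indicator in $\omega$ equals one at both $X$ and $Y$. Lemma A.1(iii) gives $|\pi X-\pi Y|\le2\vartheta\sigma$. Hence

$$|R(X)-R(Y)-Z|\le2\vartheta\sigma,\qquad|\omega(X)-\omega(Y)|\le\frac{C\vartheta\sigma}{\eta\ell}\le C\vartheta .$$

Since $\mathcal E$ depends only on $Y$, centering gives

$$\mathbb E[\omega(X)Z]=\mathbb E\big[\mathbf 1_{\mathcal E}\{\omega(X)-\omega(Y)\}Z\big].$$

The two bounds now prove the claim. □

### A.3 Proof of Theorem 3.2

**Step 1: the two tests.** Let $\widehat U$ be the U-statistic with kernel $\langle\psi(x),\psi(x')\rangle$, and let $U=|\mathbb E\psi|^2$ be its mean. Put

$$v=n^{-1}\big(\mathbb E\langle\psi(X),\psi(X')\rangle^2\big)^{1/2},$$

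where $X'$ is an independent copy of $X$. Then $nv$ is the Frobenius norm of $\mathbb E\psi\psi^\top$. Hoeffding's variance formula gives $\operatorname{Var}\widehat U\le4Uv+4v^2$. For a threshold $t$ and $\bar U=\max(U,t)$, Chebyshev's inequality gives

$$\mathbb P(|\widehat U-U|>\bar U/2)\le16\big(v/\bar U+v^2/\bar U^2\big). \tag{5}$$

For $\psi=\omega$, the kernel lies in $[0,A]$, so $v\le\sqrt{A\kappa}/n$. With $t=\kappa_0(\eta\ell)^d$, we obtain $v/\bar U\le C_\eta K^{-d/2}$. Thus the design test passes with probability at most $\gamma$ if $\kappa>2\kappa_0(\eta\ell)^d$. For $\widehat\rho_2$ and $\widehat\rho_3$, we may therefore assume

$$\kappa\le2\kappa_0(\eta\ell)^d. \tag{6}$$

For $\psi=\phi$, we have $v\le\beta^2\sqrt{A\kappa}/n$. Take $t=(\eta\ell)^d\ell^{2s}$. Under (6) and the additional condition on $\ell$,

$$\frac vt\le C_{\eta,\kappa_0}\frac{\sigma^2+\ell^{2s}}{n\ell^{2s+d/2}}\le C_{\eta,\kappa_0}K^{-d/2}. \tag{7}$$

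For $\widehat\rho_3$, we may therefore also assume

$$S\le2(\eta\ell)^d\ell^{2s}. \tag{8}$$

**Step 2: the first two radii.** Define

$$\Delta_Q(\epsilon)=\inf_a\mathbb P(X\in Q,\ |R_Q(X)-a|>\epsilon),\qquad \epsilon^*=\inf\Big\{\epsilon\ge0:\sum_Q\Delta_Q(\epsilon)\le\gamma\Big\}.$$

We claim that $\mathbb P(\widehat\epsilon<\epsilon^*)\le\gamma$. Fix $\epsilon<\epsilon^*$ and put $x_Q=n\Delta_Q(\epsilon)/4$.

Outside an event of probability $e^{-cn}$, the sample can be coupled to contain two independent Poisson samples of mean size $n/4$. The first has a point in $Q$ with probability at least $1-e^{-x_Q}$. Given such a point, with probability at least $1-e^{-x_Q}$ the second has a point in $Q$ whose residual differs by more than $\epsilon$. These events are independent across cells.

The elementary bound $1-(1-e^{-x})^2\le\exp(-cx^2/(1+x))$ and Cauchy–Schwarz give

$$\mathbb P(\widehat\epsilon\le\epsilon)\le e^{-cn}+\exp\Big(-\frac{c(\sum_Qx_Q)^2}{A\ell^{-d}+\sum_Qx_Q}\Big).$$

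This is at most $\gamma$ for large $K$, since $\sum_Qx_Q>n\gamma/4$ and $n^2\ell^d\ge K^d$. Letting $\epsilon\uparrow\epsilon^*$ proves the claim.

Now fix $\epsilon>\epsilon^*$. There are vectors $a_Q$ for which the events $\{X_0\in Q,\ |R_Q(X_0)-a_Q|>\epsilon\}$ have total probability at most $2\gamma$. Apply Lemma A.3 to the remaining points. In $\mathcal H_F$, each covering set has probability at most $C(\eta r)^d$. Therefore

$$\mathbb P\Big(X_0\in\bigcup Q,\ \operatorname{err}(X_0)>\theta(\epsilon,r)\Big)\le2\gamma+C\eta^{1/s}.$$

In $\mathcal H$ with $r=\ell$, Lemma A.4 gives the bound $2\gamma+C\sqrt{\kappa_0}\,\eta^{1/(2s)}$. Both bounds are at most $3\gamma$ for small $\eta$.

By monotone convergence, the bounds persist at the infimum of the thresholds over $\epsilon>\epsilon^*$ and, in the first case, over $r$. On $\{\widehat\epsilon\ge\epsilon^*\}$, the reported radius is at least that infimum. This proves coverage for $\widehat\rho_1$ and $\widehat\rho_2$.

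**Step 3: the third radius.** For large $K$, we have $\beta\le\ell$ and $\sigma\le\eta\ell$. Consider only points within distance $\sigma$ of $M$. Call $x\in Q$ *bad* if $|R_Q(x)|\le\beta_0$ and $\operatorname{err}(x)>4\ell^{s-1}/\eta$. We bound the mass of the bad points under (6) and (8).

In a cell containing a bad point, let $y^*$ be the foot of that point on $M$. The map $y(t)=y^*+t+G_{y^*}(t)$, for $|t|\le13\ell$, covers $M_Q$. Let $H(t)=R_Q(y(t))$, let $p$ be its Taylor polynomial of degree less than $s$, and put $\Theta_Q=\sup_{|t|\le13\ell}\|Dp(t)\|$. Then

$$|H(0)|\le2\beta_0,\qquad|H-p|\le C\ell^s,\qquad\|DH\|\le\Theta_Q+C\ell^{s-1}.$$

Since $Dy(t)$ does not shorten vectors, Lemma A.1(ii) gives $\|\widehat\Pi_Q(y(t))-\Pi_{y(t)}\|\le\|DH(t)\|$. Parts (i) and (iii) then give $\operatorname{err}\le(1+C\sigma)\sup\|DH\|$ on $Q$. The existence of a bad point therefore forces

$$\Theta_Q>\ell^{s-1}/\eta,\qquad\|DH\|\le2\Theta_Q. \tag{9}$$

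Define

$$E_Q=\{x\in Q:|R_Q(\pi_Mx)|\le2\sqrt\eta\,\Theta_Q\ell\}.$$

At the coordinates of these points, $|p|\le C\sqrt\eta\,\Theta_Q\ell$. Lemmas A.2 and A.4 give

$$\mathbb P\Big(X\in\bigcup E_Q\Big)\le C\sqrt{\kappa_0}\,\eta^{1/(4s)}. \tag{10}$$

A bad point has $|R_Q(\pi_Mx)|\le2\beta_0$. So if $\Theta_Q\ell>\beta_0/\eta$, every bad point of $Q$ lies in $E_Q$.

In the remaining cells, $\Theta_Q\le\beta_0/(\eta\ell)\le\eta$ and $|H|\le2\beta_0+26\beta_0/\eta\le\beta/2$. Thus Lemma A.5 applies with $\vartheta=2\Theta_Q$.

Two observations in the support of the same tent have latent coordinates satisfying

$$|t-t'|\le|y(t)-y(t')|\le C\eta\ell+|H(t)-H(t')|\le C\eta\ell+2\eta|t-t'|.$$

Hence $R_Q(Y)$ varies by at most $C\eta\Theta_Q\ell$ on that support. Together with Lemma A.5, this gives

$$\mathbb E\big[\omega_{Q,j}(X)|R_Q(Y)|\big]\le|\mathbb E\phi_{Q,j}|+C\eta\Theta_Q\ell\,p_{Q,j}.$$

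By (8) and Cauchy–Schwarz, $\sum_{Q,j}|\mathbb E\phi_{Q,j}|\le C\ell^s$. Divide by $\Theta_Q\ell$, use (9), and sum over $j$ and the remaining cells:

$$\sum_Q\frac{\mathbb E[\mathbf 1_Q(X)|R_Q(Y)|]}{\Theta_Q\ell}\le C\eta .$$

By Markov's inequality, the sets $Q\setminus E_Q$ in these cells have total mass at most $C\sqrt\eta$. With (10), the bad points have mass at most $\gamma$ for small $\eta$. □

### A.4 Proof of Proposition 3.3

The procedure returns the empty atlas if its output violates the atlas conditions. We analyze it under $\mathcal G$. In this section, $C,c$ depend neither on $A$ nor on the constant $A_1$ introduced below. We choose $A$ last, so $h$ is small in terms of $A_1$.

**Step 1: centers.** Take a maximal $h$-separated subset of the first sample as centers. Their feet on $M$ are $h/2$-separated. So there are at most $Ch^{-d}$ centers, and at most $C$ in any ball of radius $20h$.

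Partition $M$ into $Ch^{-d}$ pieces of diameter at most $h/2$. A fresh latent point falls in an unsampled piece with probability at most $C/(nh^d)$. Otherwise the fresh observation lies within $2h$ of a center.

Call a center $o$ *heavy* if $\mathbb P(X\in B(o,2h))\ge c_0h^d$. Choose $c_0$ so that the balls about the other centers have total mass at most $\gamma/4$.

Let $o$ be heavy, and let $\Pi$ be a rank-$d$ projector within $1/4$ of $\Pi_{\pi_Mo}$. Then $\Pi$ is bi-Lipschitz on $M\cap B(o,3h)$. On the event $X\in B(o,2h)$, the variable $\Pi(Y-o)/h$ therefore has a subprobability density bounded by $Ch^d$. By (4), every real polynomial $q$ of degree less than $k$ with unit coefficient vector satisfies

$$\mathbb E\big[q(\Pi(Y-o)/h)^2;\ X\in B(o,2h)\big]\ge ch^d. \tag{11}$$

**Step 2: frames.** Average $(X_i-o)(X_i-o)^\top$ over the points of the second sample in $B(o,2h)$. Discard $o$ unless the $d$-th eigenvalue is at least $c_1h^2$. Use (11) for linear $q$, and Chebyshev's inequality in Frobenius norm. For small $c_1$, a heavy center is discarded with probability at most $C/(nh^d)$.

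For a retained center, let $\Pi$ be the top spectral projector of rank $d$. The normal components of $X_i-o$ are $O(h^2)$, so $\|\Pi-\Pi_{\pi_Mo}\|\le Ch$. By the inverse function theorem, $M$ is locally a graph $o+u+G(u)$ over $|u|\le40h$, with

$$\|G\|_{C^k}\le C,\qquad|G|\le Ch^2,\qquad\|DG\|\le Ch.$$

**Step 3: refitting.** Call a polynomial $g$ *tame* if $\|D^jg(0)\|\le A_1h^{(2-j)_+}$ for all $j\ge0$. Start from $g_0=0$, and put $k_i=\min(k,i+2)$. Perform the following round for $i=1,\dots,\lceil k\rceil-2$, each time on a new sample.

Let $\tilde u(x)$ be the coordinate of the foot of $x$ on the graph of $g_{i-1}$. Use the weight

$$w(x)=\mathbf 1_{B(o,10h)}(x)\min\{1,(4-|\tilde u(x)|/h)_+\}.$$

Let $\mathbf m(x)$ be the vector of monomials of degree less than $k_i$ in $\tilde u(x)/h$. Obtain $g_i$ by weighted least squares of $(I-\Pi)(X-o)$ on $\mathbf m(X)$. Discard $o$ if the Gram matrix $n^{-1}\sum w\,\mathbf m\mathbf m^\top$ has an eigenvalue below $c_2h^d$, or if $g_i$ is not tame.

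Put

$$e_i=\sup_{|u|\le40h}\big(|g_i-G|+h\|Dg_i-DG\|\big),$$

with $e_i=0$ if the center was discarded earlier or fails this Gram test. Then $e_0\le Ch^2$, and $e_{i-1}\le CA_1h^2$ whenever round $i$ is run.

Condition on the earlier rounds. If $Y\in B(o,11h)$, its distance from the graph of $g_{i-1}$ is at most $e_{i-1}$. The tangent projector at its foot differs from $\Pi_Y$ by at most $Ce_{i-1}/h$. By Lemma A.1(iii) and $\sigma\le h^2$,

$$|\tilde u(Y)-\Pi(Y-o)|\le e_{i-1},\qquad|\tilde u(X)-\tilde u(Y)|\le Che_{i-1}. \tag{12}$$

Let $T$ be the Taylor polynomial of $G$ of degree less than $k_i$. Since $\|DT\|\le Ch$,

$$(I-\Pi)(X-o)-T(\tilde u(X))=(I-\Pi)Z+O(h^{k_i}+he_{i-1}). \tag{13}$$

If $w(X)>0$, then $|Y-o|\le5h$. On the latter event, (12) shows that $w\mathbf m$ changes by at most $Ce_{i-1}$ between $X$ and $Y$. Centering, as in Lemma A.5, gives

$$|\mathbb E[(w\mathbf m)(X)\otimes Z]|\le Ch^d\sigma e_{i-1}.$$

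The empirical average of $w\mathbf m$ times the left side of (13) therefore has second moment at most

$$Ch^{2d}\big\{h^{2k_i}+h^2e_{i-1}^2+\sigma^2/(nh^d)\big\}.$$

The normal equations and $\sigma^2\le nh^{d+2k}$ give $\mathbb Ee_i^2\le C(h^{2k_i}+h^2\mathbb Ee_{i-1}^2)$. By induction,

$$\mathbb Ee_i^2\le Ch^{2k_i}. \tag{14}$$

By (11), (12), and Chebyshev's inequality, a heavy center fails the Gram test with probability at most $C/(nh^d)$ for small $c_2$. Also $\|D^j(g_i-T)(0)\|\le C(e_i+h^{k_i})/h^j$ for $j<k_i$. By (14), tameness fails with probability at most $C/A_1^2$. For large $A_1$ and $A$, the balls about discarded heavy centers thus have expected total mass at most $\gamma/4$.

**Step 4: cells.** Restrict each surviving final graph to $|u|\le2h$. Let $\{o_Q\}$ be a maximal $\ell/2$-separated subset of their union. Form the cells by making the balls $B(o_Q,\ell)$ disjoint. Each cell inherits the frame and polynomial of a graph containing $o_Q$.

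Each graph contributes at most $C(h/\ell)^d$ points $o_Q$, and at most $C$ in any ball of radius $12\ell$. With tameness and Step 1, this verifies the atlas conditions.

Let $e$ be the final error at a surviving center $o$. An observation in $B(o,2h)$ is within $e+2\sigma$ of the restricted graph. It therefore lies in a cell unless $e>\ell/4$, which has probability at most $C/A^2$ by (14). Summing the exceptional masses proves (a).

The cells of this graph have $e_Q\le Ce$, which proves (b). Finally, $\|Du_Q-\Pi\|\le C_{A_1}h$ on $B(o_Q,11\ell)$, while $|\Pi(y-y')|\ge(1-Ch)|y-y'|$ on $M_Q$. This proves (c). □

### A.5 Upper bounds in Theorem 3.1

Split the data into $\lceil k\rceil+1$ samples and rename their size $n$. This changes only constants. Build the pilot from all but the last sample, and compute the statistics from the last. Theorem 3.2, applied conditionally on the pilot, gives coverage. It remains to bound the radii under $\mathcal G$.

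In both regimes below, $\sigma\le\eta\ell$ for large $K$. Proposition 3.3(c) and the density bound then give

$$p_{Q,j}\le C(\eta\ell)^d,\qquad\kappa\le C(\eta\ell)^d. \tag{15}$$

Take $\kappa_0=C/\gamma$. By Markov's inequality, the design test passes with probability at least $1-\gamma$.

**Small noise.** Suppose $\sigma\le n^{-2s/d}$. Proposition 3.3 applies with

$$\ell=Kn^{-2/d},\qquad h=\max\{(A/n)^{1/d},\sigma^{1/k}\}.$$

Lemma A.1(i) gives $\|DR_Q(y)\Pi_y\|\le Ce_Q/h$ on $M_Q$. The feet of two observations in $Q$ are joined in $M_Q$ by a path of length at most $C\ell$. Their residuals therefore differ by at most $Ce_Q\ell/h+6\sigma$.

Bound the maximum in $\widehat\epsilon^{\,2}$ by the sum over pairs, and use $\mathbb P(X\in Q)\le C\ell^d$. This gives

$$\mathbb E\widehat\epsilon^{\,2}\le Cn^2\ell^d(h^{2k-2}\ell^2+\sigma^2)\le C_K\big(n^{-(k+1)/d}+\sigma\big)^2.$$

With probability at least $1-\gamma$, we thus have $\widehat\epsilon+\sigma\le\epsilon:=C_K(n^{-(k+1)/d}+\sigma)$. If the anchor lies in a cell and the design test passes, then

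$$\widehat\rho_2\le\frac{\epsilon/\ell+\ell^{s-1}}\eta,\qquad\widehat\rho_1\le\frac{2(\epsilon/\ell+\epsilon^{1-1/s})}\eta .$$

The second bound uses $r=\min(\ell,\epsilon^{1/s})$. Since $\sigma n^{2/d}\le\sigma^{1-1/s}=\lambda_n^{s-1}$, these are the upper bounds in (2) and (3).

**Larger noise.** Suppose $\sigma>n^{-2s/d}$ and $k\ge2s$. Then

$$\lambda_n=\max\{\sigma,(\sigma^2/n)^{2/(d+4s)}\}\ge n^{-2/d}.$$

Apply Proposition 3.3 with smoothness $2s$, $h=A^{1/d}\sqrt{\lambda_n}$, and $\ell=K\lambda_n$. Its hypotheses hold for small $\sigma_0$ and large $n$, and $h^{2s}\le CK^{-s}\ell^s$.

We claim that $|\mathbb E\phi_{Q,j}|\le C(\eta\ell)^de_Q$, conditionally on the pilot. If $e_Q\le\beta/2$, this follows from (15) and Lemma A.5 with $\vartheta=e_Q/h$. Otherwise it follows from (15) and clipping. Averaging over the pilot gives

$$\mathbb ES\le C(\eta\ell)^dh^{4s}\le CK^{-2s}(\eta\ell)^d\ell^{2s}.$$

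By Markov's inequality, (5), and (7), the test on $\widehat S$ passes with probability at least $1-2\gamma$.

Finally, $|R_Q(X_0)|\le e_Q+3\sigma$ when $X_0\in Q$. The cells with $e_Q>\ell^s$ have expected mass at most $CK^{-2s}\le\gamma$. Hence $\widehat\rho_3=4(K\lambda_n)^{s-1}/\eta$ with probability at least $1-\alpha$. This bounds $r_n(\mathcal H)$, and $r_n(\mathcal H_F)\le r_n(\mathcal H)$. □

### A.6 Lower bounds

**Lemma A.6 (Reduction to mixtures).** *Let $\Lambda_0,\Lambda_1$ be priors on a class $\mathcal P$ whose data laws are within total variation $1/10$. Suppose that one of the following holds.*

*(i) Under $\Lambda_1$, every estimator has error greater than $\rho$ with probability at least $2/5$.*

*(ii) $\Lambda_0$ is a single model with tangent field $\Pi^0(x)=\Pi_{\pi_Mx}$. Under $\Lambda_1$, we have $\|\Pi^*-\Pi^0(X_0)\|>2\rho$ with probability at least $1/2$.*

*Then every certificate honest on $\mathcal P$ has $\mathbb P_{\Lambda_0}(\widehat\rho\le\rho)<1-\alpha$.*

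*Proof.* Suppose otherwise. In case (i), the event $\widehat\rho\le\rho$ has probability at least $0.8$ under $\Lambda_1$. By coverage, the error is at most $\rho$ with probability at least $0.7$, a contradiction.

In case (ii), the data event $\{\|\widehat\Pi-\Pi^0(X_0)\|\le\widehat\rho\le\rho\}$ has probability at least $0.8$ under $\Lambda_0$, and hence at least $0.7$ under $\Lambda_1$. By coverage, $\|\Pi^*-\Pi^0(X_0)\|\le2\rho$ with probability at least $0.6$, again a contradiction. □

Fix a smooth closed hypersurface $M_0\subset\mathbb R^{d+1}\subset\mathbb R^D$ of reach at least two that contains $[-1,2]^d\times\{0\}$. For smooth $\varphi$ supported in $(-1,2)^d$, let $M_\varphi$ be obtained by replacing this flat piece with the graph of $\varphi$.

Reach and chart bounds are stable under small diffeomorphisms (Federer, 1959, Theorem 4.19; Aamari & Levrard, 2019, Proposition 1). For large $L,V$, it follows that $M_0$ is interior. It also follows that, for $q\in\{s,k\}$ and small $\|\varphi\|_{C^q}$, the manifold $M_\varphi$ lies in $\mathcal M^q$ and has volume at most $V$. For large $F$, any density at most four on $I=[0,1]^d$, lifted to the graph, satisfies the density bound.

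Fix a smooth $\chi$ with values in $[0,1]$, supported in the interior of $I$. Choose it equal to one on an open set of volume at least $0.999$, called its *plateau*.

#### A.6.1 Proof of Proposition 4.1

Draw $m=5(n+1)^2$ independent points $y_i$ from $P$. Choose $\lambda=cm^{-1/d}$ so that $mF(2\lambda)^d\le1/10$. Call $y_i$ *isolated* if no other drawn point lies within $2\lambda$ of it. Each point is isolated with probability at least $0.9$.

Choose a unit tangent $v_i$ and a unit normal $w_i$ at $y_i$. Let $\chi_0$ be a smooth radial cutoff supported in the unit ball and equal to one near zero. Set

$$\Phi(x)=x+c_P'\lambda^{s-1}\sum_{i\text{ isolated}}\chi_0\Big(\frac{x-y_i}\lambda\Big)\langle x-y_i,v_i\rangle w_i .$$

The summands have disjoint supports, so $\|\Phi-\mathrm{id}\|_{C^s}\le Cc_P'$. Thus $\Phi(M)\in\mathcal M^s$ for small $c_P'$. The map fixes every $y_i$ and turns the tangent at each isolated point by $\arctan(c_P'\lambda^{s-1})$.

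Let $\Lambda_1$ be the law of the noiseless model that is uniform on $\{y_i\}\subset\Phi(M)$. With probability at least $0.9$, the $n+1$ sampled indices are distinct. Given this event, the data have law $P^{\otimes(n+1)}$. Lemma A.6(ii) applies. □

#### A.6.2 Proof of Proposition 4.2

For $1/\lambda\in\mathbb N$ and independent uniform phases $\Omega_j$, define the ripple on $I$ by

$$W_\lambda(x)=\sum_j\chi(x/\lambda-j)\cos(x_1/\lambda+\Omega_j).$$

Suppose that the anchor is alone in its $\lambda$-cube and lies on that cube's plateau. Let $\Omega$ be the argument of the cosine at the anchor. Replacing $\Omega$ by $-\Omega$ preserves the prior and all the observations. It changes $\partial_1W_\lambda$ at the anchor by $2|\sin\Omega|/\lambda$. Moreover, $\mathbb P(|\sin\Omega|\ge1/20)>0.96$.

Take $\varphi=c\lambda^kW_\lambda$, a uniform design, and $\lambda\asymp n^{-1/d}$ with $n\lambda^d\le0.01$. By this reflection, every estimator errs by more than a constant multiple of $\lambda^{k-1}$ with probability at least $0.45$. Lemma A.6(i), with equal priors, gives the first bound.

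The first bound implies the second when $k<2s-1$. Assume from now on that $k\ge2s-1$.

**Step 1: scales.** Fix $\varepsilon\in(0,1)$ and an integer $N>1/\varepsilon$. Constants may now depend on $\varepsilon$. With $1/h$ and $1/\lambda$ integers, put

$$h\asymp n^{-(1+\varepsilon)/d},\quad\delta=n^{-1/d-\varepsilon},\quad\tau=n^{-\varepsilon/2},\quad\lambda\asymp(h^k\delta)^{1/s},\quad a=\frac{h^k}{\log^3n}.$$

Then $\lambda=o(n^{-2/d})$ and $\lambda=o(h)$.

Cut the cube into blocks of side $h$, each with local coordinate $u\in I$. Each block independently receives a Borel function $f:I\to[1,3]$ and a polynomial $p$ of degree at most $N$. We identify $p$ with its coefficient vector. The design density is proportional to $f$ on each block, with a common normalizing constant. Under $\Lambda_0$ and $\Lambda_1$, the heights are respectively

$$\varphi_0=a\chi(u)p(u),\qquad\varphi_1=a\chi(u)\{p(u)+\delta W_\lambda(x)\}.$$

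The ripple is independent of all the pairs $(f,p)$.

Let $\varpi(p)$ be the probability density proportional to $\prod_i\operatorname{sech}p_i$. It satisfies $|\partial^\mu\varpi|\le C_\mu\varpi$ for each multi-index $\mu$. Under both priors, $p$ will have density at most $2\varpi$.

With probability $1-o(1)$, all coefficients are then at most $\log^2n$ in absolute value. On that event, $\|\varphi_0\|_{C^k}$ and $\|\varphi_1\|_{C^s}$ tend to zero. Conditioning on it puts $\Lambda_0$ on $\mathcal G$ and $\Lambda_1$ on $\mathcal H_F$, at a cost $o(1)$ in total variation.

Under $\Lambda_1$, apply the reflection argument when the anchor also lies on its block's plateau. With probability at least $0.45$, every estimator errs by at least

$$ca\delta/\lambda\ge n^{-(k+1)(s-1)/(sd)-(k+2)\varepsilon}.$$

Since $\varepsilon$ is arbitrary, it suffices to choose the two laws of $(f,p)$ so that the data laws are within $o(1)$.

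**Step 2: absorbing the ripple for a fixed design.** Suppose a block contains $\mathbf u=(u_1,\dots,u_j)$, with $1\le j\le N$, and these points lie in distinct $\lambda$-cubes. The ripple values are $b(u_i)\zeta_i$, where $0\le b\le1$ is a deterministic function and the $\zeta_i$ are independent cosines of uniform angles. For any distinct points, define the random polynomial

$$\Xi^{\mathbf u}(z)=\delta\sum_{i=1}^jb(u_i)\zeta_i\prod_{l\ne i}\frac{\langle z-u_l,u_i-u_l\rangle}{|u_i-u_l|^2}.$$

Adding the ripple has the same effect on the observed heights as replacing $p$ by $p+\Xi^{\mathbf u}$.

Choose a smooth even $\psi\ge0$, supported in $1/2\le|w|\le2$, with $\sum_{t\in2^{\mathbb Z}}\psi(w/t)=1$ for $w\ne0$. Call a symmetric array of dyadic numbers $t_{il}\le2\sqrt d$ *admissible* if $\prod_{l\ne i}t_{il}\ge\delta/\tau$ for every $i$. There are at most $(C\log n)^{N^2}$ such arrays. Put

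$$\Gamma(\mathbf u)=\sum_{\text{admissible}}\ \prod_{i<l}\psi\Big(\frac{u_i-u_l}{t_{il}}\Big)\in[0,1].$$

For $j=1$, this means $\Gamma=1$. Where $\Gamma>0$, we have $|\Xi^{\mathbf u}|\le C\tau$.

Where $\Gamma<1$, some $i$ has $\prod_{l\ne i}|u_i-u_l|\le C\delta/\tau$. This product has an integrable power $-d'$ for every $d'<d$. Markov's inequality, with $d'$ close to $d$, gives

$$|\{\mathbf u\in I^j:\Gamma(\mathbf u)<1\}|\le C(\delta/\tau)^{d'}=o(1/n). \tag{16}$$

Fix $J$ with $\tau^{J+1}\le n^{-3}$. For $1\le|\mu|\le J$, define the symmetric functions

$$\Phi_{j,\mu}(\mathbf u)=\Gamma(\mathbf u)\,\mathbb E_\zeta\big[(-\Xi^{\mathbf u})^\mu\big]/\mu!,\qquad\Phi_{0,\mu}=0.$$

Where $\Gamma=1$, Taylor's formula in $L^1(dp)$ gives

$$\Big\|\mathbb E_\zeta\varpi(\cdot-\Xi^{\mathbf u})-\varpi-\sum_\mu\Phi_{j,\mu}(\mathbf u)\,\partial^\mu\varpi\Big\|_{L^1}\le Cn^{-3}. \tag{17}$$

The correction in (17) depends on the design, whereas a prior must be fixed before sampling. The next two steps produce it by correlating $p$ with $f$.

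**Step 3: separating the variables.** For a function on $I^j$, let $\|\cdot\|_*$ be the infimum of $\sum_r|c_r|$ over countable representations

$$\sum_rc_r\prod_{i=1}^ja_{r,i}(u_i),\qquad a_{r,i}\text{ real and Borel},\quad|a_{r,i}|\le1.$$

This norm is submultiplicative.

For fixed $\Psi\in C_c^\infty(\mathbb R^d)$, the function $\Psi((u_i-u_l)/t)$ has norm at most $C_\Psi$, uniformly in $0<t\le2\sqrt d$. Indeed, periodize $\Psi(\cdot/t)$ with a fixed large period. Its Fourier coefficients have a bounded absolute sum, and each Fourier mode separates the variables.

On the support of one summand of $\Gamma$, write $w/|w|^2=t^{-1}\Psi(w/t)$ for each relevant difference $w=u_i-u_l$ and $t=t_{il}$. Here $\Psi$ is a fixed smooth, compactly supported vector field. Each coefficient of $\Xi^{\mathbf u}$ then agrees on that support with a function of norm at most $C\tau$. Summing over the admissible arrays gives

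$$\|\Phi_{j,\mu}\|_*\le\tau':=C\tau(\log n)^{N^2}=o(1). \tag{18}$$

We also need a polarization fact. Let $\Psi_j$ be symmetric functions on $I^j$ for $1\le j\le N$, and put $\Psi_0=0$. Then there is a discrete signed measure $\nu$ on functions $f:I\to[1,3]$ with

$$\int f^{\otimes j}\,d\nu=\Psi_j\quad(0\le j\le N),\qquad\|\nu\|\le C\sum_j\|\Psi_j\|_*. \tag{19}$$

By linearity, it suffices to treat the symmetrization of one product $a_1\otimes\dots\otimes a_j$. Consider $f_z=z_0+\sum_iz_ia_i$ on the box $|z_0-2|\le1/2$, $|z_i|\le1/(2N)$. On polynomials in $z$ of degree at most $N$, extracting the coefficient of $z_1\cdots z_j$ is a fixed linear combination of evaluations in this box. Applied to $f_z^{\otimes l}$, it gives zero for $l\ne j$, and $j!$ times the symmetrized product for $l=j$. This proves (19).

**Step 4: the priors.** Let $\nu^0$ be the unit mass at $f\equiv2$. Suppose a finite positive discrete measure $\nu^r$ is given. Its moments satisfy $\|\int f^{\otimes j}d\nu^r\|_*\le3^N\|\nu^r\|$. By (18) and (19), we can choose signed measures $\nu_\mu^r$ with

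$$\int f^{\otimes j}d\nu_\mu^r=\Phi_{j,\mu}\int f^{\otimes j}d\nu^r\quad(0\le j\le N),\qquad\|\nu^r_\mu\|\le C\tau'\|\nu^r\|.$$

Set $\nu^{r+1}=\sum_\mu C_\mu|\nu_\mu^r|$. For large $n$, the masses decrease geometrically. The sums $\bar\nu=\sum_r\nu^r$ and $\nu_\mu=\sum_r\nu^r_\mu$ therefore converge and satisfy

$$\sum_\mu C_\mu|\nu_\mu|\le\bar\nu,\qquad\int f^{\otimes j}d\nu_\mu=\Phi_{j,\mu}\int f^{\otimes j}d\bar\nu\quad(0\le j\le N). \tag{20}$$

Put $\varrho=2nh^d$. Define the law of $(f,p)$ on the block by

$$\Lambda_1\propto e^{\varrho\int f}\,\bar\nu(df)\,\varpi(p)\,dp,$$

$$\Lambda_0\propto e^{\varrho\int f}\Big\{\bar\nu(df)\,\varpi(p)+\sum_\mu\nu_\mu(df)\,\partial^\mu\varpi(p)\Big\}dp.$$

Since $\int\partial^\mu\varpi=0$, the two laws have the same normalizing constant and the same marginal for $f$. The first part of (20) gives $0\le\Lambda_0\le2\Lambda_1$, as required in Step 1.

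**Step 5: comparing the data.** First observe a Poisson design with intensity $\varrho f(u)\,du$ on each block. Its law is the same under both priors. With probability $1-o(1)$, it has the following three properties.

- No block contains more than $N$ points, since $h^{-d}\varrho^{N+1}=O(n^{1-\varepsilon N})$.
- Every nonempty block has $\Gamma=1$, by (16) and $h^{-d}\varrho=2n$.
- No two points share a $\lambda$-cube, since $n^2\lambda^d\to0$.

Condition on such a design. The blocks are then independent under both priors.

The likelihood of a block's design is proportional to $e^{-\varrho\int f}f^{\otimes j}(\mathbf u)$. By (20), the conditional density of $p$ under $\Lambda_0$ is

$$\varpi+\sum_\mu\Phi_{j,\mu}(\mathbf u)\,\partial^\mu\varpi.$$

Under $\Lambda_1$, the conditional density of $p+\Xi^{\mathbf u}$ is $\mathbb E_\zeta\varpi(\cdot-\Xi^{\mathbf u})$. The observed heights are the same function of these two polynomials. Summing (17) over the $O(n^2)$ blocks shows that the data laws are within $o(1)$.

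The total intensity is at least $2n$, so there are at least $n+1$ points with probability $1-o(1)$. Selecting $n+1$ of them in random order gives the required i.i.d. sample. Lemma A.6(i) completes the proof. □

*Remark (Densities bounded below).* Both constructions tolerate moving mass $1/100$ to the uniform law on the rest of $M_0$. The noiseless case of (3) therefore also holds when all densities are required to exceed a small positive constant, as in Aamari & Levrard (2019).

#### A.6.3 Proof of Proposition 4.3

Assume $\sigma>0$ and put $b=\sigma/2$. Let $|\varphi|/b$ and $|\nabla\varphi|$ be small. The normal line at $(t,\varphi(t))$ meets the sheets at heights $\pm b$ at the horizontal positions

$$x_\pm(t)=t-(\pm b-\varphi(t))\nabla\varphi(t).$$

Choose these two points with probabilities $(b\pm\varphi(t))/(2b)$. This defines centered normal noise bounded by $\sigma$.

**Random corrugations.** Suppose $\sigma\le n^{-2/(d+4s-4)}$. Choose $\lambda\in[\lambda_n/2,\lambda_n]$ with $1/\lambda\in\mathbb N$. Then

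$$\lambda^s\le\sigma\le2\lambda,\qquad n^2\lambda^{d+4s}\le\sigma^4.$$

Take $t$ uniform on $I$, independent uniform signs $\xi_j$, and

$$\varphi_\xi(t)=c\lambda^s\sum_j\xi_j\,\chi(t/\lambda-j)\,(t_1/\lambda-j_1).$$

For small $c$, this gives a model $P_\xi\in\mathcal H_F$ whose slope on the plateaus has size $c\lambda^{s-1}$.

We have $Dx_\pm=I+O(c\sigma\lambda^{s-2})=I+O(c\lambda^s/\sigma)$. The maps $x_\pm$ are the identity near the cube boundaries, so they are diffeomorphisms of each $\lambda$-cube. The observed density on either sheet is therefore $\frac12+O(c\lambda^s/\sigma)$.

Changing $\xi_j$ exchanges the two sheets over cube $j$. Hence $P_0=\mathbb E_\xi P_\xi$ is symmetric under that exchange. It is the observation law of a model in $\mathcal G$ on $M_0$, with noise $\pm b$. Moreover,

$$\frac{dP_\xi}{dP_0}=1+\sum_j\xi_j\Delta_j,$$

where the $\Delta_j$ are centered, have disjoint supports, and satisfy $\|\Delta_j\|_{L^2(P_0)}^2\le Cc^2\lambda^{d+2s}/\sigma^2$. The chi-square divergence of the mixture from $P_0^{\otimes(n+1)}$ is

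$$\mathbb E_{\xi,\xi'}\Big(1+\sum_j\xi_j\xi_j'\|\Delta_j\|^2\Big)^{n+1}-1\le\exp\big(Cc^4n^2\lambda^{d+4s}/\sigma^4\big)-1.$$

For small $c$, Lemma A.6(ii) gives a lower bound of order $\lambda_n^{s-1}$.

**An exact ambiguity.** It remains to prove a lower bound of order $\sigma^{s-1}$. Let $\varphi$ depend on $t_1$ only, and let $x_\pm$ now denote first coordinates. Direct calculation gives

$$(b-\varphi)x_+'-(b+\varphi)x_-'=-2\{(b^2+\varphi^2)\varphi''+(1+\varphi'^2)\varphi\}. \tag{21}$$

Put $a=cb^{s-1}$ and $\varphi(t_1)=ab\,\Psi(t_1/b)$, where

$$(1+a^2\Psi^2)\Psi''+(1+a^2\Psi'^2)\Psi=0,\qquad\Psi(0)=1,\quad\Psi'(0)=0.$$

Then (21) vanishes. The product $(1+a^2\Psi^2)(1+a^2\Psi'^2)$ is conserved, so $\Psi$ is periodic. As $a\to0$, its period tends to $2\pi$, and it converges smoothly to the cosine on bounded intervals. After multiplication by a fixed cutoff equal to one near $I$, we thus have $\|\varphi\|_{C^s}\le Cc$.

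For small $\sigma_0$, choose $T\in[1/2,1]$ to be a multiple of the period of $\varphi$. Since $\varphi'(0)=\varphi'(T)=0$, each $x_\pm$ is a diffeomorphism of $[0,T]$. By (21), the function

$$m=\frac{bx_+'}{b+\varphi}=\frac{bx_-'}{b-\varphi}=\frac{x_+'+x_-'}2$$

is well defined. It equals $1+O(a)$ and integrates to $T$ over $[0,T]$.

Give $t_1$ the density $m/T$, and make the other coordinates uniform. The mass sent to the sheet at height $\pm b$ is $x_\pm'\,dt_1/(2T)$. The observations are therefore exactly uniform on the two sheets over $[0,T]\times[0,1]^{d-1}$.

The same law arises from a flat model in $\mathcal G$. In the corrugated model, $|\varphi'|\ge a/2$ with probability close to $2/3$. Lemma A.6(ii) gives a lower bound of order $\sigma^{s-1}$. □

Apply Proposition 4.1 to the uniform law on $I\times\{0\}\subset M_0$. Together with Propositions 4.2 and 4.3 and the inequality $r_n(\mathcal H)\ge r_n(\mathcal H_F)$, this gives the lower bounds in (2) and (3), completing the proof of Theorem 3.1. □
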